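# The Switching-Time Gradient Formula for Two Classes of Hölder-Continuous Modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper extends the costate formula of Egerstedt, Wardi and Axelsson for the switching-time gradient to modal functions that may be nowhere differentiable. Smoothness of the data is replaced by a regularity condition on their time integrals along the trajectory, and the costate solves a Young integral equation. The condition is verified for data that depend smoothly on the state and on a rough function of a linear output, in two cases. The first consists of arbitrary $\gamma$-Hölder functions of the individual output components, provided that no component has zero velocity. The second consists of almost every sample of a stationary Gaussian field of spectral smoothness $\gamma$, provided that the output velocity does not vanish. For $1/2<\gamma<1$ the formula holds at every schedule meeting these provisos, and the gradient is locally Hölder continuous with any exponent below $2\gamma-1$ and $\gamma-1/2$, respectively. Examples show that the threshold $1/2$ and both bounds on the exponent are sharp.

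**Keywords.** Switched dynamical systems, switching-time control, costate, Hölder vector fields, Young integrals, Gaussian fields.

## I. Introduction

A switched-mode system follows a list of differential equations,

$$\dot x=f_i(x),\qquad t\in[\tau_{i-1},\tau_i],\quad i=1,\ldots,N+1,\qquad x(0)=x_0\in\mathbb R^n, \tag{1}$$

where $0=\tau_0\le\tau_1\le\dots\le\tau_{N+1}=T$. The switching times $\tau=(\tau_1,\ldots,\tau_N)$ are to be chosen so as to minimize

$$J=\int_0^T L(x(t))\,dt. \tag{2}$$

For twice continuously differentiable data, Egerstedt, Wardi and Axelsson [7, Prop. 2.2] proved that $\partial J/\partial\tau_i$ equals

$$q_i:=p(\tau_i)^\top\big(f_i(x(\tau_i))-f_{i+1}(x(\tau_i))\big), \tag{3}$$

where $p(T)=0$ and, on the $i$th interval,

$$\dot p=-Df_i(x)^\top p-DL(x)^\top. \tag{4}$$

This result has since been extended in several directions. Ref. [15] treats semilinear evolution equations, [16] computes second derivatives, and [1] proves the formula for data with Lipschitz first derivatives. For Lipschitz vector fields, [4] gives an inclusion for the sensitivity and [14] gives directional derivatives under additional assumptions. Ref. [13] justifies the adjoint method almost everywhere for path-differentiable fields. Ref. [17] considers piecewise-smooth discontinuous fields, and [12] differentiates the flows of Sobolev fields in measure with respect to the initial state. In all of these settings the vector field has a Jacobian, at least almost everywhere or in the Sobolev sense.

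We show that (3) can hold at every schedule when no such Jacobian exists. Theorem 2.1 proves the formula under a condition on the integrals $\int_s^t f_i(x(r)+w)\,dr$ as functions of the shift $w$. It contains the result of [7], and it covers all $C^1$ data and coinciding switching times. Our main result, Theorem 3.1, verifies the condition along transversal trajectories for two classes of Hölder modes, one deterministic and one random, down to the sharp exponent $1/2$. It also determines the critical Hölder exponent of the gradient in each class. We know of no earlier proof of (3) for either class.

The analytic tools come from the study of regularization by noise. Averaging a field along a curve is an idea of Davie [6] and of Catellier and Gubinelli [3]. Refs. [3], [9], [11] prove uniqueness and differentiability for equations whose averaged field is regular, and Section II adapts their arguments to switching times. In our setting there is no driving noise: the averaging is done by the trajectory itself, which is piecewise $C^1$ and depends on the field. Well-posedness of equations whose irregularities are crossed transversally is studied in [2]. We also recall a preprint [5] that obtains almost sure well-posedness, away from equilibria and above the exponent $1/2$, for autonomous random fields with a multiscale finite-range decomposition. We cite it from memory, and claim no novelty for uniqueness in the random case or for the idea of adding independent scales one at a time.

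Section II derives the gradient formula, and Section III applies it to the two classes. Section IV treats mode insertion and computation by smoothing. Section V gives the examples of sharpness, and Section VI contains concluding remarks.

## II. Problem Setting and the Gradient Formula

Let the modal functions $g_\alpha$, $\alpha\in A$, and the cost function $L$ be continuous. Fix a modal sequence $\sigma=\{\alpha(i)\}_{i=1}^{N+1}$ and put $f_i=g_{\alpha(i)}$. Let $\Lambda$ be the simplex of ordered vectors $\tau$, and let $f(t,x)$ denote the right-hand side of (1). A *trajectory* is a solution of (1) on all of $[0,T]$. Derivatives at boundary points of $\Lambda$ are taken relative to $\Lambda$. For a path $u$ we write $[u]_\lambda$ for its $\lambda$-Hölder seminorm, and $\|u\|_\lambda=\sup|u|+[u]_\lambda$.

Fix exponents

$$0<\nu\le\theta\le1,\qquad \theta+\nu>1,$$

so that $\theta>1/2$. Given a continuous curve $x:[a,b]\to\mathbb R^n$ and a continuous function $h$, define the *averages of $h$ along $x$* by

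$$h_{s,t}(w)=\int_s^t h(x(r)+w)\,dr,\qquad a\le s\le t\le b. \tag{5}$$

**Definition 2.1.** The function $h$ is *regular along $x$*, with constant $K$ and modulus $\omega$, if every $h_{s,t}$ is $C^1$ on the open unit ball and satisfies there

$$|Dh_{s,t}(w)|\le K|t-s|^\theta,\qquad |Dh_{s,t}(w)-Dh_{s,t}(w')|\le\omega(|w-w'|)\,|t-s|^\nu. \tag{6}$$

Here $\omega$ is nondecreasing and $\omega(0+)=0$.

A $C^1$ function is regular along every curve, and the condition is empty if $a=b$. Regularity on finitely many consecutive intervals implies regularity on their union. By the Arzelà–Ascoli theorem, regularity with given $K$ and $\omega$ is preserved under locally uniform limits of $h$.

We use two standard facts about Young integrals [18], [8]. First, if $u\in C^\lambda$, $v\in C^\mu$ and $\lambda+\mu>1$, then the Riemann–Stieltjes integral $\int u\,dv$ exists, obeys the product rule, and satisfies

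$$\Big|\int_s^t u\,dv-u(s)\big(v(t)-v(s)\big)\Big|\le C[u]_\lambda[v]_\mu|t-s|^{\lambda+\mu}. \tag{7}$$

In particular, $[\int u\,dv]_\mu\le C\|u\|_\lambda[v]_\mu$ on bounded intervals. Second, a linear equation driven by $C^\theta$ paths has a unique $C^\theta$ solution with a prescribed value at one time. The norm of the solution is bounded in terms of that value, $\theta$, $T$, and the seminorms of the driving paths.

We begin with two lemmas, which are versions of the sewing and stability estimates in [3], [9]. Put $c=(1-2^{1-\theta-\nu})^{-1}$.

**Lemma 2.1.** (i) Suppose that $|G(s,t)-G(s,u)-G(u,t)|\le K|t-s|^\mu$ for $s\le u\le t$, where $\mu\ge\theta+\nu$. Then the sums of $G$ over the dyadic partitions of $[s,t]$ converge to a limit within $cK|t-s|^\mu$ of $G(s,t)$.

(ii) Let $\lambda\in\{\nu,\theta\}$, and suppose that every $h_{s,t}$ has Lipschitz constant $K|t-s|^\lambda$ on a given ball. If $e\in C^\theta$ takes values in that ball, then

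$$\Big|\int_s^t h(x(r)+e(r))\,dr-h_{s,t}(e(s))\Big|\le cK[e]_\theta|t-s|^{\theta+\lambda}. \tag{8}$$

*Proof.* Passing from the $k$th dyadic partition to the next changes the sum by at most $2^{k(1-\mu)}K|t-s|^\mu$. This proves (i).

For (ii), take $G(s,t)=h_{s,t}(e(s))$. Then

$$G(s,t)-G(s,u)-G(u,t)=h_{u,t}(e(s))-h_{u,t}(e(u)),$$

and the dyadic sums converge to the integral in (8) by uniform continuity. Now apply (i). ∎

**Lemma 2.2.** Let $\dot x=f(x)$ and $\dot{\tilde x}=\tilde f(\tilde x)$ on $[a,b]$, with $f,\tilde f$ continuous, and suppose that $e=\tilde x-x$ satisfies $|e|\le1/2$. With averages taken along $x$, suppose that $\tilde f_{s,t}$ has Lipschitz constant $K|t-s|^\theta$ on $|w|\le1/2$, and that

$$|\tilde f_{s,t}(0)-f_{s,t}(0)|\le\eta|t-s|^\theta.$$

Then $\|e\|_\theta\le C(|e(a)|+\eta)$, where $C$ depends only on $K$, the exponents, and an upper bound for $b-a$.

*Proof.* The path $e$ is $C^1$, so $[e]_\theta<\infty$. On any subinterval $[a',b']$, Eq. (8) gives

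$$|e(t)-e(s)|\le(\eta+K|e(s)|)|t-s|^\theta+cK[e]_\theta|t-s|^{2\theta},$$

with the seminorm taken over that subinterval. If $(1+c)K(b'-a')^\theta\le1/2$, it follows that $[e]_\theta\le2(\eta+K|e(a')|)$ there. A bounded number of such subintervals cover $[a,b]$. ∎

We can now define the costate.

**Assumption 2.1.** The point $\tau\in\Lambda$ has a trajectory $x$ such that, for every $i$, the functions $f_i$ and $L$ are regular along $x|_{[\tau_{i-1},\tau_i]}$, with constant $K$ and modulus $\omega$.

We speak of the *Hölder case* if, in addition, $\beta:=\theta-\nu>0$, $\omega(r)=Kr^\beta$, and all the $f_i$ and $L$ are bounded by $K$ and $\theta$-Hölder with constant $K$ within distance one of the trajectory.

Under Assumption 2.1 the paths

$$M(t)=D_w\Big|_{w=0}\int_0^t f(r,x(r)+w)\,dr,\qquad m(t)=D_w\Big|_{w=0}\int_0^t L(x(r)+w)\,dr \tag{9}$$

belong to $C^\theta$. The *costate* is the solution of the Young equation

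$$dp=-dM^\top p-dm^\top,\qquad p(T)=0. \tag{10}$$

For $C^1$ data this is Eq. (4). Let $q=(q_1,\ldots,q_N)$ be given by (3) with this costate.

**Theorem 2.1.** Under Assumption 2.1, $x$ is the only trajectory for $\tau$. For $\tilde\tau\in\Lambda$ near $\tau$, every solution of (1) continues to $[0,T]$, and its cost $\tilde J$ satisfies

$$\tilde J-J=\langle q,\tilde\tau-\tau\rangle+o(|\tilde\tau-\tau|), \tag{11}$$

uniformly over the choice of solution. In the Hölder case the remainder is at most $C|\tilde\tau-\tau|^{1+\beta}$ for $|\tilde\tau-\tau|\le1/C$, where $C$ depends only on $K,\theta,\nu,n,N,T$.

*Proof.* Let $\tilde x$ be a solution for $\tilde\tau$, and put $e=\tilde x-x$ and $\delta=\sum_i|\tilde\tau_i-\tau_i|$. Except at the switching times, the two right-hand sides differ by

$$\tilde f(t,\cdot)-f(t,\cdot)=\sum_{i=1}^N\big(\mathbf 1_{t<\tilde\tau_i}-\mathbf 1_{t<\tau_i}\big)(f_i-f_{i+1}). \tag{12}$$

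The points $\tau_i,\tilde\tau_i$ divide $[0,T]$ into at most $2N+1$ intervals. Call an interval *matched* if all the coefficients in (12) vanish in its interior. The unmatched intervals have total length at most $\delta$.

As long as $|e|\le1/2$, Lemma 2.2 applies with $\eta=0$ on matched intervals, and $|\dot e|\le C$ on the others. Hence there is $\rho=C\delta$ such that $|e|\le\rho$ throughout and $[e]_\theta\le\rho$ on each matched interval. For small $\delta$ the value $1/2$ is never reached, so $\tilde x$ continues to $[0,T]$. Taking $\delta=0$ proves uniqueness.

Define

$$\Xi(t)=p(t)^\top e(t)+\int_0^t\big(L(\tilde x)-L(x)\big)\,dr.$$

Then $\Xi(0)=0$ and $\Xi(T)=\tilde J-J$. We estimate the increments of $\Xi$ over the two kinds of interval.

Consider a matched interval, and write $g$ for the mode used on it. For $h\in\{g,L\}$ put

$$\hat h_{s,t}(w)=h_{s,t}(w)-h_{s,t}(0)-Dh_{s,t}(0)w.$$

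This function is additive in the time interval, vanishes at $w=0$, and has Lipschitz constant $\omega(\rho)|t-s|^\nu$ on $|w|\le\rho$. Therefore

$$G(s,t):=p(s)^\top\hat g_{s,t}(e(s))+\hat L_{s,t}(e(s))$$

satisfies

$$|G(s,t)|\le C\rho\,\omega(\rho),\qquad |G(s,t)-G(s,u)-G(u,t)|\le C\rho\,\omega(\rho)|t-s|^{\theta+\nu}.$$

By (7), (8) and (10), the following relations hold up to errors $O(|t-s|^{2\theta})$:

$$\begin{aligned}
e(t)-e(s)&\simeq g_{s,t}(e(s))-g_{s,t}(0),\\
\int_s^t\big(L(\tilde x)-L(x)\big)dr&\simeq L_{s,t}(e(s))-L_{s,t}(0),\\
p(t)-p(s)&\simeq-Dg_{s,t}(0)^\top p(s)-DL_{s,t}(0)^\top.
\end{aligned}$$

The product of the increments of $p$ and $e$ is also $O(|t-s|^{2\theta})$. Thus

$$\Xi(t)-\Xi(s)=G(s,t)+O(|t-s|^{2\theta}).$$

Since $2\theta>1$, the dyadic sums of $G$ converge to the increment of $\Xi$. By Lemma 2.1(i), the increment over the matched interval is $O(\rho\,\omega(\rho))$.

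Next, let $\omega_0$ be a common modulus of continuity of $p$, and of the $f_i$ and $L$ within distance one of the trajectory. On an unmatched interval $[s,t]$ we have $t-s\le\delta$, and so

$$\begin{aligned}
\Xi(t)-\Xi(s)&=p(t)^\top\big(e(t)-e(s)\big)+O(\delta\,\omega_0(C\delta))\\
&=\int_s^t p^\top\big(\tilde f(r,x)-f(r,x)\big)dr+O(\delta\,\omega_0(C\delta)).
\end{aligned}$$

By (12), these integrals add up to

$$\sum_i\int_{\tau_i}^{\tilde\tau_i}p^\top\big(f_i(x)-f_{i+1}(x)\big)dr=\langle q,\tilde\tau-\tau\rangle+O(\delta\,\omega_0(C\delta)).$$

The remainder in (11) is therefore at most $C\delta\big(\omega(C\delta)+\omega_0(C\delta)\big)$. In the Hölder case we may take $\omega_0(r)=Cr^\theta$, and all the constants have the stated dependence. ∎

## III. Two Classes of Hölder-Continuous Modes

We now verify Assumption 2.1 from conditions on the data.

**Assumption 3.1.** Let $1/2<\gamma<1$, and let $P:\mathbb R^n\to\mathbb R^d$ be linear. The data have the form

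$$g_\alpha(x)=F_\alpha(x,W(x)),\qquad L(x)=F_L(x,W(x)),\qquad W(x)=Z(Px), \tag{13}$$

where $F_\alpha(x,z)$ and $F_L(x,z)$ are $C^2$, and one of the following holds.

(a) $Z(y)=(\varphi_1(y_1),\ldots,\varphi_d(y_d))$, where the $\varphi_k$ are arbitrary locally $\gamma$-Hölder functions.

(b) The set $A$ is at most countable, and $Z:\mathbb R^d\to\mathbb R^l$ is a continuous random field. Its components are independent, centered, stationary and Gaussian, with spectral densities satisfying

$$S(\xi)\le C(1+|\xi|)^{-d-2\gamma}. \tag{14}$$

Case (a) includes Weierstrass functions, and case (b) includes Matérn fields of smoothness $\gamma$.

For a mode $f$, define an open set $O(f)$ as follows. In case (a) it consists of the states $x$ at which every component of $Pf(x)$ is nonzero. In case (b) it consists of those at which $Pf(x)\ne0$. Call $\tau$ *transversal* if it has a trajectory with $x(t)\in O(f_i)$ for all $t\in[\tau_{i-1},\tau_i]$ and all $i$. In case (b), every trajectory has this property if one component of $Px$ is a clock.

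Put $\beta_*=2\gamma-1$ in case (a), and $\beta_*=\gamma-1/2$ in case (b).

**Theorem 3.1.** Let Assumption 3.1 hold. The following statements are true for all $x_0$, $T$ and $\sigma$, in case (b) on a single event of probability one.

(i) The transversal points form a relatively open set $\Lambda_0\subset\Lambda$. Each of them has a unique trajectory and satisfies Assumption 2.1, in the Hölder case, with any $\beta\in(0,\beta_*)$.

(ii) The cost is differentiable at every $\tau\in\Lambda_0$, and

$$\frac{\partial J}{\partial\tau_i}=p(\tau_i)^\top\big(f_i(x(\tau_i))-f_{i+1}(x(\tau_i))\big),$$

with $p$ defined by (9) and (10).

(iii) The gradient is locally $\beta$-Hölder on $\Lambda_0$ for every $\beta\in(0,\beta_*)$.

For the proof we take $\theta=\gamma$ and $1-\gamma<\nu<\gamma$ in case (a), and $\nu=1/2<\theta<\gamma$ in case (b). In either case $\beta=\theta-\nu$ ranges over $(0,\beta_*)$. In the rest of this section, regularity always refers to a modulus of the form $Kr^\beta$.

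Call a family of paths $u_w$, $|w|<1$, *tame* if

$$\|u_w\|_\theta\le K,\qquad\|u_w-u_{w'}\|_\nu\le K|w-w'|^\beta.$$

The bounds (6) then say that the family $t\mapsto Dh_{a,t}(w)$ is tame.

**Lemma 3.1.** (i) If $u_w(t)$ is bounded and jointly $\theta$-Hölder in $(t,w)$, then it is tame.

(ii) If $u$ and $v$ are tame, then so is $\int_a^\cdot u_w\,dv_w$.

(iii) Let $x$ be a Lipschitz curve and let $H\in C^2$. If a $C^1$ function $V$ is regular along $x$, then so is $H(\cdot,V(\cdot))$. The resulting constants depend only on $H$, the exponents, and bounds for the following: the duration, size and speed of $x$, the regularity constants of $V$, and the $C^\theta$ norm of $V$ within distance one of $x$.

*Proof.* In (i), the increment of $u_w-u_{w'}$ over $[s,t]$ is at most

$$C\min(|t-s|,|w-w'|)^\theta\le C|t-s|^\nu|w-w'|^\beta.$$

The other bounds are immediate.

In (ii), the $C^\theta$ bound follows from (7). The difference of two of the integrals is

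$$\int(u_w-u_{w'})\,dv_w+\int u_{w'}\,d(v_w-v_{w'}),$$

and (7) applies to these terms with the exponents $(\nu,\theta)$ and $(\theta,\nu)$, respectively.

For (iii), put $h=H(\cdot,V)$. Then

$$Dh_{a,t}(w)=\int_a^t H_x\,dr+\int_a^t H_z\,d_r\big(DV_{a,r}(w)\big),$$

where $H_x,H_z$ are evaluated at $(x(r)+w,V(x(r)+w))$. These integrands are tame by (i), so (ii) applies. ∎

The random case needs one more lemma. The difficulty is that a trajectory depends on the field that is being averaged along it. We therefore split the field into independent scales, and first average each scale along curves determined by the coarser ones.

Using the spectral representation, write $Z=\sum_{j\ge0}Z_j$. Here $Z_0$ carries the frequencies $|\xi|\le1$, and $Z_j$ carries $2^{j-1}<|\xi|\le2^j$. These fields are independent and Gaussian, with smooth samples. For a fixed mode $f=F(\cdot,W)$, put

$$W_j=Z_j\circ P,\qquad W^j=\sum_{i\le j}W_i,\qquad f^j=F(\cdot,W^j).$$

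Given integers $R,j\ge1$, consider the solutions of $\dot y=f^{j-1}(y)$ that start in $4^{-j}\mathbb Z^n\cap\{|x|\le R\}$. Restrict each one to the largest initial subinterval of $[0,1]$ on which

$$|y|\le R,\qquad |Py(r)-Py(r')|\ge|r-r'|/R.$$

Denote the resulting finite family by $\mathcal Y_j$.

**Lemma 3.2.** In case (b), with probability one, for every $R$ and every $\gamma'\in(1/2,\gamma)$ there is $B<\infty$ such that

$$|D^kW_j(x)|\le B\,2^{j(k-\gamma')}\qquad(|x|\le R+2), \tag{15}$$

$$\Big|\int_s^tD^kW_j(y(r)+w)\,dr\Big|\le B\,2^{j(k-1-\gamma'+\lambda)}|t-s|^\lambda. \tag{16}$$

These bounds hold for all $j\ge1$, $0\le k\le3$, $\lambda\in[1/2,1]$, $|w|\le2$, $y\in\mathcal Y_j$, and $s<t$ in the domain of $y$.

*Proof.* It suffices to treat a fixed $R$ and a fixed rational $\gamma'$. Condition on $Z_0,\ldots,Z_{j-1}$. This fixes $\mathcal Y_j$ and leaves the law of $Z_j$ unchanged.

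Let $X(w)$ be an entry of the integral in (16), for any fixed order $k$. It is centered Gaussian, and (14) gives

$$\begin{aligned}
\operatorname{Var}X(w)&\le C2^{j(2k-d-2\gamma)}\int_{\mathbb R^d}e^{-|\xi|^2/4^j}\Big|\int_s^te^{\mathrm i\xi\cdot Py(r)}dr\Big|^2d\xi\\
&=C'2^{j(2k-2\gamma)}\int_s^t\!\!\int_s^te^{-4^{j-1}|Py(r)-Py(r')|^2}dr\,dr'\\
&\le C''2^{j(2k-2\gamma-1)}|t-s|.
\end{aligned}$$

For $Q>n$, the Sobolev inequality on a cube of side $2^{-j}$ reads

$$\sup|X|^Q\le C2^{jn}\int\big(|X|^Q+2^{-jQ}|DX|^Q\big).$$

Sum this over cubes covering $|w|\le2$, and use the variance bound for the orders $k$ and $k+1$. We obtain

$$\mathbb E\sup_{|w|\le2}|X|^Q\le C2^{jn}\big(2^{j(k-\gamma-1/2)}|t-s|^{1/2}\big)^Q.$$

By Markov's inequality, the bound

$$\sup_{|w|\le2}|X|\le2^{j(k-\gamma'-1/2)}|t-s|^{1/2} \tag{17}$$

fails with probability at most $C2^{j(n-Q(\gamma-\gamma'))}$.

There are $O(4^{jn})$ curves, and for each of them $O(4^j)$ pairs $s,t\in2^{-j}\mathbb Z$. Choose $Q$ with $Q(\gamma-\gamma')>3n+2$. By the Borel–Cantelli lemma, (17) holds almost surely for all these curves and pairs once $j$ is large. The same argument, starting from the pointwise variance bound $C2^{2j(k-\gamma)}$, proves (15).

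For arbitrary $s<t$, put $u=2^j|t-s|$. If $u\le2$, then (15) bounds the integral in (16) by $C2^{j(k-1-\gamma')}u$. If $u>2$, split $[s,t]$ into a grid interval and two pieces of length at most $2^{-j}$. Then (15) and (17) give the bound $C2^{j(k-1-\gamma')}u^{1/2}$. Both bounds imply (16). The finitely many remaining values of $j$ are covered by increasing $B$. ∎

**Proposition 3.1.** Let Assumption 3.1 hold. Let $f$ be a mode, $\Gamma\subset O(f)$ a compact set, and $H\in C^2$. Then $H(\cdot,W)$ is regular, with uniform constants, along all solutions of $\dot x=f(x)$ that lie in $\Gamma$ and have duration at most $T$. In case (b) this holds on the event of Lemma 3.2.

*Proof in case (a).* Let $P_k$ be the $k$th row of $P$, and put $y_k=P_kx$. The velocity $\dot y_k=P_kf(x)$ is $\gamma$-Hölder in time and bounded away from zero, uniformly over the solutions considered.

Let $\varphi_k^\varepsilon$ be a mollification of $\varphi_k$, and put $V_k(x)=\varphi_k^\varepsilon(P_kx)$. Keeping the curve $x$ fixed, we have

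$$D(V_k)_{a,t}(w)=P_k\int_a^t\frac1{\dot y_k(r)}\,d_r\varphi_k^\varepsilon\big(y_k(r)+P_kw\big).$$

By Lemma 3.1(i) and (ii), this family is tame, uniformly in $\varepsilon$. By Lemma 3.1(iii), $H(\cdot,V)$ is regular with uniform constants. Now let $\varepsilon\to0$.

*Proof in case (b).* Fix $\gamma'\in(\theta,\gamma)$ and put $\kappa=\gamma'-\theta$. By (15), $W^j\to W$ locally uniformly, and the $W^j$ are locally bounded in $C^\theta$, uniformly in $j$.

Fix $x_*\in O(f)$. Choose a closed ball $U$ about $x_*$ of radius $3\rho\le1/4$, a unit vector $\zeta$, and integers $R,j_0$ such that $U\subset\{|x|\le R\}$, $\sqrt n\,4^{-j_0}\le\rho$, and

$$\zeta^\top Pf^j\ge1/R,\qquad|f^j|\le R\qquad\text{on }U,\text{ for all }j\ge j_0.$$

Let $0<T_0\le\rho/R$ and $|v-x_*|\le\rho$. For $j>j_0$, let $y_j$ solve $\dot y=f^{j-1}(y)$ on $[0,T_0]$, starting from a point of $4^{-j}\mathbb Z^n$ nearest to $v$. This curve remains in $U$ and is a restriction of a member of $\mathcal Y_j$. The constants below do not depend on $j$, $v$ or $T_0$.

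*Step 1: transfer to nearby curves.* Let $\psi:[0,T_0]\to U$ be $R$-Lipschitz, and suppose that

$$[\psi-y_i]_\theta\le2^{-i}\qquad\text{for }j_0<i\le j. \tag{18}$$

We claim that $H(\cdot,W^j)$ is regular along $\psi$, with uniform constants.

Apply (8) along $y_i$, with $h=D^kW_i$ and $e=\psi-y_i+w$, where $k\le2$, $|w|<1$ and $\lambda\in\{1/2,\theta\}$. The Lipschitz constant is supplied by (16) for the order $k+1$, and its extra factor $2^i$ is canceled by (18). Hence (16) holds for $W_i$ along $\psi$, for these $k,w,\lambda$, with $(1+c)B$ in place of $B$. The averages along $\psi$ thus satisfy

$$|D(W_i)_{s,t}(w)|\le C2^{-i\kappa}|t-s|^\theta$$

and

$$\begin{aligned}
|D(W_i)_{s,t}(w)-D(W_i)_{s,t}(w')|&\le C2^{i(1/2-\gamma')}\min(1,2^i|w-w'|)\,|t-s|^{1/2}\\
&\le C2^{-i\kappa}|w-w'|^\beta|t-s|^{1/2}.
\end{aligned}$$

These bounds are summable in $i$, and $W^{j_0}$ is smooth. So $W^j$ is regular along $\psi$ with uniform constants, and Lemma 3.1(iii) proves the claim.

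*Step 2: induction over the scales.* We show that, if $T_0$ is small enough,

$$[y_{j+1}-y_j]_\theta\le2^{-j-1}\qquad\text{for all }j>j_0. \tag{19}$$

Suppose that this holds for all indices between $j_0+1$ and $j-1$. Then $\psi=y_j$ satisfies (18), so $f^j$ is regular along $y_j$ with uniform constants. Moreover,

$$f^j-f^{j-1}=\Psi_jW_j,\qquad\Psi_j=\int_0^1F_z(\cdot,W^{j-1}+uW_j)\,du,$$

and $\|\Psi_j\circ y_j\|_\theta\le C$. By (7), and by (16) with $k=0$ and $\lambda=\theta$,

$$\Big|\int_s^t(f^j-f^{j-1})(y_j(r))\,dr\Big|\le C2^{-j(1+\kappa)}|t-s|^\theta.$$

The initial points of $y_j$ and $y_{j+1}$ differ by $O(4^{-j})$. Lemma 2.2 therefore gives

$$[y_{j+1}-y_j]_\theta\le C_12^{-j(1+\kappa)}.$$

This implies (19) for $j\ge j_1$, where $j_1$ is chosen so that $C_12^{-j_1\kappa}\le1/2$. Since $C_1$ and $j_1$ do not depend on $T_0$, we may require that $2RT_0^{1-\theta}\le2^{-j_1-1}$. Then (19) also holds for $j<j_1$, because all the curves are $R$-Lipschitz. This closes the induction.

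*Step 3: passage to the limit.* By (19), the $y_j$ converge uniformly to a solution $y$ of $\dot y=f(y)$ with $y(0)=v$, and $y$ satisfies (18) for every $j$. By Step 1 and a passage to the limit, $H(\cdot,W)$ is regular along $y$ with uniform constants. In particular $f$ is regular along $y$. Lemma 2.2 then shows that $y$ is the only solution starting from $v$.

Finally, cover $\Gamma$ by finitely many of the balls $|v-x_*|<\rho$, and take the smallest of their times $T_0$. Any solution under consideration consists of at most $\lceil T/T_0\rceil$ pieces of the kind just treated. ∎

*Proof of Theorem 3.1.* In case (b), intersect the events of Lemma 3.2 over $\alpha\in A$.

Let $\tau$ be transversal, and choose compact neighborhoods $\Gamma_i\subset O(f_i)$ of the arcs of its trajectory. Proposition 3.1, applied with $H=F_{\alpha(i)}$ and $H=F_L$, gives Assumption 2.1 in the Hölder case. Theorem 2.1 then gives uniqueness and the expansion (11). Its proof shows that the trajectories of nearby schedules are uniformly close to $x$, so their arcs lie in the sets $\Gamma_i$. These schedules are therefore transversal as well. This proves (i) and (ii).

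The constants in Proposition 3.1 are uniform on the $\Gamma_i$. Hence, for all $\tau',\tau''\in\Lambda$ near $\tau$,

$$|J(\tau'')-J(\tau')-\langle q(\tau'),\tau''-\tau'\rangle|\le C|\tau''-\tau'|^{1+\beta}.$$

Put $r=|\tau''-\tau'|$. The first-order Taylor polynomials at $\tau'$ and $\tau''$ differ by $O(r^{1+\beta})$ on the part of $\Lambda$ within distance $r$ of $\tau'$. Since $\Lambda$ is a simplex, this part contains a ball of radius proportional to $r$. The slopes of the two polynomials therefore differ by $O(r^\beta)$, which proves (iii). ∎

In particular, a transversal local minimizer satisfies $\langle q,\tilde\tau-\tau\rangle\ge0$ for all $\tilde\tau\in\Lambda$. This is the Kuhn–Tucker condition used in [7].

## IV. Mode Insertion and Computation of the Gradient

The results of this section hold under Assumption 2.1, and hence at every point covered by Theorem 3.1. The first extends [7, Prop. 4.1]. It asks nothing of the inserted mode beyond continuity.

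**Proposition 4.1.** Let Assumption 2.1 hold, and let $t\in[\tau_{i-1},\tau_i)$. Insert a continuous mode $g_\alpha$ on $[t,t+\lambda]$, and let $J(\lambda)$ be the cost of any resulting trajectory. Then

$$\frac{dJ}{d\lambda^+}(0)=p(t)^\top\big(g_\alpha(x(t))-f_i(x(t))\big).$$

*Proof.* Add an interval of length zero at $t$, carrying the mode $g_\alpha$. This affects neither Assumption 2.1 nor the costate. Apply Theorem 2.1 to a displacement of the right endpoint of that interval. ∎

The gradient can be computed without evaluating Young integrals. Let $\chi$ be a smooth probability density supported in the unit ball. Put $\chi_\varepsilon=\varepsilon^{-n}\chi(\cdot/\varepsilon)$ and $h^\varepsilon=h*\chi_\varepsilon$. Let $x^\varepsilon,p^\varepsilon,q^\varepsilon$ be obtained from the classical equations (1), (3) and (4), with the data $f_i^\varepsilon,L^\varepsilon$ and the same $\tau$.

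**Proposition 4.2.** Under Assumption 2.1, $q^\varepsilon\to q$ as $\varepsilon\to0$. In the Hölder case, $|q^\varepsilon-q|=O(\varepsilon^\beta)$.

*Proof.* Take averages along an arc of $x$, and let $h$ be its mode or $L$. For $|w|\le1/2$ and $\varepsilon<1/2$ we have $(h^\varepsilon)_{s,t}=h_{s,t}*\chi_\varepsilon$. Apply Lemma 2.2 on successive arcs with $\eta=K\varepsilon$. For small $\varepsilon$ it shows that $x^\varepsilon$ exists on $[0,T]$ and that $\|x^\varepsilon-x\|_\theta\le C\varepsilon$.

Put $b_{s,t}=\min(|t-s|^\theta,\omega(\varepsilon)|t-s|^\nu)$. By (6), the function $(Dh^\varepsilon)_{s,t}$ has Lipschitz constant $Cb_{s,t}/\varepsilon$, and its value at zero is within $Cb_{s,t}$ of $Dh_{s,t}(0)$. Eq. (8), used with both values of $\lambda$, gives

$$\Big|\int_s^tDh^\varepsilon(x^\varepsilon)\,dr-Dh_{s,t}(0)\Big|\le Cb_{s,t}.$$

Thus the paths $(M^\varepsilon,m^\varepsilon)$ of the smoothed system are bounded in $C^\theta$, and lie within $C\omega(\varepsilon)$ of $(M,m)$ in $C^\nu$.

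Let $z$ solve $dz=dM^\varepsilon z$ with $z(t)=v$, where $|v|=1$. Then $\|z\|_\theta\le C$, and the product rule yields

$$\big(p^\varepsilon(t)-p(t)\big)^\top v=\int_t^T\big(p^\top d(M^\varepsilon-M)+d(m^\varepsilon-m)\big)z.$$

By (7) this is $O(\omega(\varepsilon))$. Finally, $f_i^\varepsilon(x^\varepsilon)\to f_i(x)$ uniformly, with error $O(\varepsilon^\theta)$ in the Hölder case. Substitution in (3) completes the proof. ∎

## V. Examples

The first two examples show that the exponents in Theorem 3.1 are sharp. In them we allow any $\gamma\in(0,1)$.

Both use the state $x=(y_1,y_2,z)$, the output $Px=y$, the initial state $0$, the final time $T=6\pi$, and one switching time $\tau\in(0,1)$. The data are

$$f_i(x)=(v_i,\Theta(y)),\qquad L(x)=\chi_1(y_2)\,z.$$

Here the $v_i\in\mathbb R^2$ are constant, $\Theta$ vanishes unless $y_2\in[2\pi,4\pi]$, and $\chi_1$ is a smooth probability density supported in $(4\pi,5\pi)$. The cost function is smooth and trajectories are unique. For the vectors $v_i$ chosen below, every schedule is transversal and $J=\int_0^T\Theta(y(t))\,dt$.

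**Example 5.1 (case (a)).** Let

$$\varphi_1(r)=\sum_{j\ge1}2^{-\gamma j}\sin(2^jr),\qquad\varphi_2=\varphi_1\mathbf 1_{[2\pi,4\pi]}.$$

Both functions are $\gamma$-Hölder. Take $\Theta=\varphi_1(y_1)\varphi_2(y_2)$, $v_1=(2,1)$ and $v_2=(1,1)$. By orthogonality,

$$J(\tau)=\int_{2\pi}^{4\pi}\varphi_1(t+\tau)\varphi_1(t)\,dt=\pi\sum_{j\ge1}2^{-2\gamma j}\cos(2^j\tau).$$

Hardy [10] proved that $\sum2^{-aj}\cos(2^j\tau)$ and the corresponding sine series have no finite derivative anywhere if $0<a\le1$. He also proved that, if $a<1$, their increments are nowhere $o(|h|^a)$. Hence $J$ is nowhere differentiable on $(0,1)$ if $\gamma\le1/2$. If $\gamma>1/2$, its derivative is nowhere Hölder with an exponent above $2\gamma-1$.

**Example 5.2 (case (b)).** Let $Z$ be the scalar field on $\mathbb R^2$ with spectral density $S(\xi)=(1+|\xi|^2)^{-1-\gamma}$. Let $\chi_0$ be a smooth probability density supported in $(2\pi,4\pi)$. Take $\Theta=\chi_0(y_2)Z(y)$, $v_1=(1,0)$ and $v_2=(0,1)$. Then

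$$J(\tau)=\int\chi_0(r)Z(\tau,r)\,dr.$$

This is a stationary Gaussian process with spectral density

$$S_J(\xi_1)=\int S(\xi)|\hat\chi_0(\xi_2)|^2d\xi_2\ge c_0(1+|\xi_1|)^{-2-2\gamma},\qquad c_0>0.$$

If $\gamma\le1/2$, then $\int\xi_1^2S_J\,d\xi_1=\infty$. By Fatou's lemma, the variance of $(J(\tau+h)-J(\tau))/h$ tends to infinity as $h\to0$. A sequence of Gaussian variables whose variances tend to infinity is almost surely unbounded. By Fubini's theorem, $J$ is then almost surely nondifferentiable at almost every $\tau\in(0,1)$.

If $\gamma>1/2$, the variance of $J(\tau+h)-2J(\tau)+J(\tau-h)$ is at least

$$16\int_{1/h}^{2/h}\sin^4(\xi_1h/2)\,S_J(\xi_1)\,d\xi_1\ge c_1h^{1+2\gamma},\qquad c_1>0.$$

The same argument, applied at rational $\tau$, shows that almost surely $J'$ is not $\beta$-Hölder on any subinterval when $\beta>\gamma-1/2$.

**Example 5.3 (transversality).** Let $n=d=1$, $P=1$, $x_0=0$, $f_1=1$, $f_2=0$ and $L=Z$. Then

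$$J(\tau)=\int_0^\tau Z(t)\,dt+(T-\tau)Z(\tau).$$

For $0<\tau<T$ this function is differentiable only where $Z$ is. Taking for $Z$ the function $\varphi_1$ above, or a Matérn process of smoothness $\gamma$, shows that transversality cannot be omitted in either case for any $\gamma<1$.

## VI. Conclusions

The switching-time gradient formula remains valid when pointwise derivatives of the modal functions are replaced by the bounds (6) on their averages along the trajectory. For Hölder functions of individual outputs, and almost surely for Gaussian fields satisfying (14), these bounds hold along every transversal trajectory when $\gamma>1/2$. One costate then gives both the gradient and the mode-insertion derivative, and the classical formula applied to smoothed data converges to the true gradient. In both classes the formula can fail when $\gamma=1/2$. We have not treated trajectories whose output velocity vanishes at isolated times.

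## References

[1] M. Aghaee and W.W. Hager. The Switch Point Algorithm. *SIAM Journal on Control and Optimization*, Vol. 59, 2021. arXiv:2011.10022.

[2] A. Bressan and W. Shen. On Discontinuous Differential Equations. In *Differential Inclusions and Optimal Control*, Lecture Notes in Nonlinear Analysis, Vol. 2, 1998.

[3] R. Catellier and M. Gubinelli. Averaging along Irregular Curves and Regularisation of ODEs. *Stochastic Processes and their Applications*, Vol. 126, pp. 2323-2366, 2016.

[4] F.H. Clarke. *Optimization and Nonsmooth Analysis*. Wiley, New York, 1983.

[5] M. Colombo, E. Hess-Childs, and K. Rowan. Preprint on well-posedness for autonomous random Hölder velocity fields. Cited from memory; attribution and details not verified.

[6] A.M. Davie. Uniqueness of Solutions of Stochastic Differential Equations. *International Mathematics Research Notices*, 2007.

[7] M. Egerstedt, Y. Wardi, and H. Axelsson. Transition-Time Optimization for Switched-Mode Dynamical Systems. *IEEE Transactions on Automatic Control*, Vol. 51, pp. 110-115, 2006.

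[8] P.K. Friz and M. Hairer. *A Course on Rough Paths*, second edition. Springer, 2020.

[9] L. Galeati. Nonlinear Young Differential Equations: A Review. *Journal of Dynamics and Differential Equations*, Vol. 35, 2023.

[10] G.H. Hardy. Weierstrass's Non-Differentiable Function. *Transactions of the American Mathematical Society*, Vol. 17, pp. 301-325, 1916.

[11] Y. Hu and K. Lê. Nonlinear Young Integrals and Differential Systems in Hölder Media. *Transactions of the American Mathematical Society*, Vol. 369, 2017.

[12] C. Le Bris and P.-L. Lions. Renormalized Solutions of Some Transport Equations with Partially $W^{1,1}$ Velocities and Applications. *Annali di Matematica Pura ed Applicata*, Vol. 183, pp. 97-130, 2004.

[13] S. Marx and E. Pauwels. Path Differentiability of ODE Flows. *Journal of Differential Equations*, Vol. 338, 2022. arXiv:2201.03819.

[14] J.-S. Pang and D.E. Stewart. Solution Dependence on Initial Conditions in Differential Variational Inequalities. *Mathematical Programming*, Vol. 116, pp. 429-460, 2009.

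[15] F. Rüffler and F.M. Hante. Optimal Switching for Hybrid Semilinear Evolutions. *Nonlinear Analysis: Hybrid Systems*, Vol. 22, 2016. arXiv:1605.05153.

[16] B. Stellato, S. Ober-Blöbaum, and P.J. Goulart. Second-Order Switching Time Optimization for Switched Dynamical Systems. *IEEE Transactions on Automatic Control*, Vol. 62, 2017. arXiv:1608.08597.

[17] D.E. Stewart and M. Anitescu. Optimal Control of Systems with Discontinuous Differential Equations. *Numerische Mathematik*, Vol. 114, pp. 653-695, 2010.

[18] L.C. Young. An Inequality of the Hölder Type, Connected with Stieltjes Integration. *Acta Mathematica*, Vol. 67, pp. 251-282, 1936.
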